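# Exact Finite-Length Redundancy for Masking and Error Correction in Memories with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine the constant-order term of the redundancy needed for masking and for error correction when memory cells are analog and the noise is Gaussian. The key step is a covering inequality: equal balls of total density $\lambda$, centered at any periodic set in $\mathbb R^n$, leave uncovered at least a fraction $e^{-\lambda}-o(1)$ of space. The same holds for at most exponentially many spherical caps whose angular radii are bounded away from $\pi/2$. At a fixed failure probability, we deduce that random constructions are optimal to within $o(1)$ nats in three problems: redundancy allocation in nested lattice codes with nearest-point encoding and decoding, the Gaussian channel under an equal or maximal power constraint, and the masking (lossy compression) of a Gaussian vector. Under equal power and at fixed rates strictly between the critical rate and capacity, Shannon's random codes attain the minimum average error probability up to a factor $1+o(1)$. The inequality also determines the optimal quantizer constant up to a factor $1+o(1/n)$.

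## I. INTRODUCTION

Kuznetsov and Tsybakov [1] introduced the model of a memory whose defects are known to the encoder but not to the decoder. When such a memory also suffers from transient errors, it can be protected by a *nested code* [2], [3]. One part of the redundancy masks the known disturbance, and the other part corrects the unknown one.

Kim and Kumar [4] asked how the redundancy should be divided between these two parts at finite length. Their closed-form answer assumes that the component codes have the binomial weight distribution of random codes. This shows what random-like codes achieve, but not whether well-designed codes need less redundancy. Volume bounds leave room for a constant number of bits in each part, and a constant number of bits changes the failure probability by a constant factor.

For analog cells with Gaussian noise, this question is an old one.

- Shannon's random coding and cone packing bounds [5] differ by a constant factor above the critical rate.
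- At a fixed error probability, the second- and third-order terms of the optimal code size are known [6], [7]. The bounds on the fourth-order term in [8] do not match. The recent paper [9] narrows this gap, and Moulin [10] finds a similar gap for discrete channels.
- The optimal size of a Gaussian lossy code is given in [11] up to $O(\ln n)$ nats, and the optimal density of an infinite constellation is given in [12] up to $O(1)$ nats.
- Zador's bounds on the quantizer constant [13] differ by a factor $1+\Theta(1/n)$.

Our main contribution is a converse that closes these gaps in favor of random codes. The achievability arguments are classical. All of our converses follow from Theorem 2, which says that balls in high dimension cannot cover appreciably more space than independently placed balls do.

The closest earlier work is as follows. Coxeter, Few and Rogers [15] showed that a *complete* covering needs density of order at least $n$. Ordentlich [14] expressed quantization and decoding errors through the covered fraction and estimated it for random lattices. Šidák [16] proved that independence minimizes the Gaussian probability of an intersection of *symmetric* slabs. Our Lemma 1 is a one-sided asymptotic counterpart, proved by the interpolation of Plackett [17] and Slepian [18]. To our knowledge, Theorem 2 and the converses derived from it are new.

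Our results are asymptotic in $n$ and concern real-valued cells. We make no claim for the binary channels of [4], or for general dirty paper codes outside the nested lattice scheme defined below.

Section II describes the models. Section III states the covering inequality and applies it. Section IV concludes the paper, and the appendices contain the longer proofs.

## II. CHANNEL MODEL AND NESTED CODES: PRELIMINARIES

Logarithms are natural. We write $\phi$, $\Phi$ and $Q$ for the standard normal density, distribution function and tail. The variable $\mathcal E$ is standard exponential and independent of everything else. Thus $\mathbb E\ln\mathcal E=-\gamma$, where $\gamma=0.5772\ldots$ is Euler's constant. For $\epsilon\in(0,1)$ we put $\zeta=Q^{-1}(\epsilon)$.

### A. Channel Model

An $n$-cell analog memory is modeled by
$$\mathbf y=\mathbf x+\mathbf s+\mathbf z. \tag{1}$$
Here $\mathbf x$ is written, the interference $\mathbf s$ is known to the encoder only, and $\mathbf z\sim N(0,I_n)$ is transient noise.

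*Error correction.* Let $\mathbf s=\mathbf 0$, and let $M$ equiprobable messages be assigned codewords. The minimum average error probability is $\epsilon_{\rm eq}(n,M)$ if all codewords satisfy $|\mathbf x|^2=nP$, and $\epsilon_{\max}(n,M)$ if they satisfy $|\mathbf x|^2\le nP$. Both are nondecreasing in $M$. The capacity and the dispersion are
$$C=\tfrac12\ln(1+P),\qquad V=\frac{P(2+P)}{2(1+P)^2}.$$

*Masking.* Let $n$ defective cells be stuck at levels $\mathbf s\sim N(0,I_n)$. A masking code is any set of $M$ vectors. Encoding fails if none of them is within squared distance $nD$ of $\mathbf s$, where $0<D<1$. This is lossy compression under the excess distortion criterion.

### B. Nested Lattice Codes

Let $\mathcal L_0\subset\mathcal L_1$ be lattices with cell volumes $v_0$ and $v_1$. The messages are the $M=v_0/v_1$ cosets of $\mathcal L_0$ in $\mathcal L_1$. We assume that $\mathbf s$ is uniform modulo $\mathcal L_0$.

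*Encoding:* The encoder finds the point $\mathbf c$ of the message coset nearest to $\mathbf s$ and writes $\mathbf x=\mathbf c-\mathbf s$.

*Decoding:* The decoder finds the point of $\mathcal L_1$ nearest to $\mathbf y=\mathbf c+\mathbf z$, without rescaling $\mathbf y$. It fails if this point is not $\mathbf c$.

This is the Euclidean form of a partitioned linear code with minimum distance encoding [2]–[4]. Decreasing $v_0$ spends redundancy on masking, and increasing $v_1$ spends it on error correction.

A *periodic set* $\mathcal P$ is a finite union of cosets of a lattice. Let $v$ be its volume per point. We denote by $u_{\mathcal P}(\lambda)$ the fraction of space not covered by the balls of volume $\lambda v$ centered at its points. Clearly $u_{\mathcal P}(\lambda)\ge1-\lambda$. We write $B(w)$ for the volume of a ball of squared radius $w$.

Let $\bar u_n(\lambda)$ be the mean of $u_{\mathcal L}(\lambda)$ over a Haar-random lattice $\mathcal L$. Then
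$$\lim_{n\to\infty}\bar u_n(\lambda)=e^{-\lambda},\qquad \bar u_n(\lambda)\le\frac1{1+\lambda}. \tag{2}$$
The limit is a theorem of Rogers [19], and it is uniform in $\lambda$ by monotonicity. By Siegel's mean value formula [20], the number of balls covering a random point has mean $\lambda$ and second moment $\lambda+\lambda^2$. The inequality then follows from the Cauchy–Schwarz inequality.

### C. Spherical Caps

A cap with cosine $c$ is a set $\{\mathbf y:|\mathbf y|=1,\ \langle\mathbf x,\mathbf y\rangle\ge c\}$, where $|\mathbf x|=1$. Its normalized measure is $\Omega(c)$. Since $-\Omega'(c)\propto(1-c^2)^{(n-3)/2}$ is log-concave for $n\ge3$, the ratio $h(c)=-\Omega'(c)/\Omega(c)$ is nondecreasing. Uniformly on compact subsets of $(0,1)$ we have [5]
$$\Omega(c)\sim\frac{(1-c^2)^{(n-1)/2}}{c\sqrt{2\pi n}},\qquad h(c)\sim\frac{nc}{1-c^2}. \tag{3}$$

Let $\Theta$ be the angle between $\mathbf x$ and $\mathbf x+\mathbf z$ when $|\mathbf x|^2=nP$. Shannon's cone packing lower bound on $\epsilon_{\rm eq}(n,M)$ is
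$$\epsilon_{\rm cone}(n,M)=\Pr\{M\Omega(\cos\Theta)>1\}.$$

## III. REDUNDANCY OF FINITE-LENGTH CODES

### A. Lower Bound on the Uncovered Fraction

We first show that rare Gaussian events cannot avoid one another much better than independent events do.

**Lemma 1.** Let $\xi_1,\xi_2,\ldots$ be finitely or countably many jointly Gaussian standard normal variables with arbitrary correlations. Let $\tau_j\ge\tau\ge2$ and $\lambda=\sum_jQ(\tau_j)$. Then
$$\Pr\{\xi_j<\tau_j\text{ for all }j\}\ge e^{-\lambda}-\frac{(1+\ln\tau)^2}{\tau}.$$

*Proof:* See Appendix A. ∎

Under a small Gaussian displacement of the test point, a high-dimensional ball behaves like a half-space. This gives the main inequality.

**Theorem 2.**

(a) There is a sequence $\delta_n=O(n^{-1/12})$ such that every periodic set $\mathcal P\subset\mathbb R^n$ satisfies
$$u_{\mathcal P}(\lambda)\ge e^{-\lambda}-\delta_n\quad\text{for all }\lambda>0.$$

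(b) Fix $a\in(0,1)$ and $R_0>0$. There is a sequence $\delta_n=O(n^{-1/12})$, depending only on $a$ and $R_0$, with the following property. Any family of at most $e^{nR_0}$ caps, with cosines at least $a$ and measures summing to $\lambda$, leaves uncovered a set of measure at least $e^{-\lambda}-\delta_n$.

*Proof:* See Appendix B. ∎

We may and do assume that $\delta_n\ge1/n$.

### B. Redundancy Allocation: Nested Lattice Codes

Let $d$ be the distance from a uniformly random point to a periodic set $\mathcal P$. The normalized second moment of $\mathcal P$ is $\mathbb Ed^2/(nv^{2/n})$.

**Corollary 3.** Let $G_n$ be the infimum of the normalized second moment, either over all periodic sets or over all lattices in $\mathbb R^n$. In both cases,
$$2\pi e\,G_n=1+\frac{\ln(\pi n)-2\gamma}{n}+o\!\left(\frac1n\right).$$

*Proof:* See Appendix D. ∎

Hence Zador's random coding bound is the asymptotically correct one. The sphere bound has $2$ in place of $2\gamma$.

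**Theorem 4.** Fix $P>1$ and $\epsilon\in(0,1)$, and define $q$ by $\Pr\{|\mathbf z|^2>q\}=\epsilon$. Every nested lattice code with $\mathbb E|\mathbf x|^2\le nP$ and failure probability at most $\epsilon$ satisfies
$$\ln v_0\le\ln B(nP)+\gamma+o(1),\qquad \ln v_1\ge\ln B(q)+\gamma-o(1). \tag{4}$$
There are such codes that meet both bounds to within $o(1)$. The largest number of messages therefore satisfies
$$\ln M=\frac n2\ln P-\sqrt{\frac n2}\,\zeta+\frac{\zeta^2}6+\frac13+o(1). \tag{5}$$

*Proof:* See Appendix D. ∎

A code attaining (5) must have equality in both parts of (4), so the optimal allocation is unique to within $o(1)$ nats. If the lattice cells could be balls, the two constants $\gamma$ in (4) would become $1$ and $0$. Masking thus loses $1-\gamma$ nats and error correction loses $\gamma$ nats, for an unavoidable total of exactly one nat.

### C. Redundancy for Error Correction: Arbitrary Codes

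We now drop the lattice structure. Put $\Lambda=M\Omega(\cos\Theta)$.

**Lemma 5.** Fix $P>0$ and $0<R_1<R_0$. There is a sequence $\lambda_n\to0$ such that, for large $n$ and $e^{nR_1}\le M\le e^{nR_0}$,
$$\mathbb E\big[(1-e^{-\Lambda})\mathbf 1\{\Lambda>\lambda_n\}\big]\le\epsilon_{\rm eq}(n,M)\le\Big(1+\frac1M\Big)\mathbb E\big[1-e^{-\Lambda}\big]. \tag{6}$$
The upper bound holds for the ensemble of independent uniform codewords on the sphere. If $\ln M=nC+o(n)$, the lower bound also holds for $\epsilon_{\max}(n,M)$, up to an exponentially small additive term.

*Proof:* See Appendix E. ∎

The two sides of (6) are close enough to give exact asymptotics. Define
$$S=\frac{6+6P+4P^2+P^3}{6(1+P)^2(2+P)},\qquad \rho(R)=\frac{e^{-2R}}2\left(P+\sqrt{P^2+\frac{4P}{1-e^{-2R}}}\right)-1 .$$
The constant $S$ is the channel skewness of [8]. The function $\rho$ is decreasing. It equals $1$ at the critical rate $R_{\rm cr}$ and $0$ at $C$.

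**Theorem 6.** Fix $P>0$.

(a) Fix $\epsilon\in(0,1)$. Under either the equal or the maximal power constraint, the largest code size with average error probability at most $\epsilon$ satisfies
$$\ln M=nC-\sqrt{nV}\,\zeta+\frac12\ln\frac{2\pi nP}{(1+P)^2}+S\zeta^2+\frac{P(5P+9)}{6(1+P)(2+P)}-\gamma+o(1). \tag{7}$$

(b) Fix $R\in(R_{\rm cr},C)$ and let $M=\lceil e^{nR}\rceil$. Then
$$\epsilon_{\rm eq}(n,M)=\big(\Gamma(1-\rho(R))+o(1)\big)\,\epsilon_{\rm cone}(n,M). \tag{8}$$

Independent uniform codewords on the sphere attain both (7) and (8).

*Proof:* See Appendix F. ∎

Expansion (7) lies exactly $\gamma$ nats below the cone packing bound. Exact prefactors for random ensembles on discrete channels were studied by Honda [21]. The point of (8) is that it holds for the best code.

### D. Redundancy for Masking: Arbitrary Codes

**Theorem 7.** Fix $D,\epsilon\in(0,1)$. The smallest masking code with encoding failure probability at most $\epsilon$ satisfies
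$$\ln M=\frac n2\ln\frac1D+\sqrt{\frac n2}\,\zeta+\frac12\ln\big(2\pi nD(1-D)\big)-\frac{\zeta^2}6-\frac13-\gamma+o(1). \tag{9}$$
Independent uniform points on a suitable sphere attain (9).

*Proof:* See Appendix G. ∎

A longer masking code can be restricted to any fixed set of $n$ defect locations. The lower bound in (9) therefore applies to it as well.

## IV. CONCLUSION

We showed that balls in high dimension cannot cover appreciably more space than random balls of the same density. This determined the constant-order redundancy for masking, for error correction and for nested lattice codes in the Gaussian setting. In each case, the value obtained by treating the code as random is the true limit. Our proof uses the fact that Gaussian dependence is described by pairwise correlations. It does not extend to Hamming balls, and we leave the binary symmetric case open.

## APPENDIX

### A. Proof of Lemma 1

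By passing to a limit, we may assume that the family is finite. We may also assume $\lambda\le\ln\tau$, since otherwise the claimed bound is negative.

Let $R_{ij}=\mathbb E\xi_i\xi_j$, and let $N_j$ be new independent standard normal variables. The function
$$F(\theta)=\Pr\{\sqrt\theta\,\xi_j+\sqrt{1-\theta}\,N_j<\tau_j\text{ for all }j\}$$
is continuous on $[0,1]$. For $\theta<1$, Plackett's identity [17] states that
$$F'(\theta)=\sum_{i<j}R_{ij}\,\phi_2(\tau_i,\tau_j;\theta R_{ij})\,\pi_{ij}(\theta).$$
Here $\phi_2(\cdot,\cdot\,;\varrho)$ is the standard bivariate normal density with correlation $\varrho$, and $\pi_{ij}(\theta)\in[0,1]$ is a conditional probability.

Only the terms with $R_{ij}<0$ can be negative. For $0<b<1$ and $s,t\ge2$,
$$b\,\phi_2(s,t;-b)\le\phi(s)\phi(t)\,\frac b{1-b^2}\,e^{-bst/(1-b^2)}\le\frac{\phi(s)\phi(t)}{e\,st}\le Q(s)Q(t).$$
The last step uses $\phi(s)/s\le(1+s^{-2})Q(s)\le\frac54Q(s)$. Taking $b=\theta|R_{ij}|$ shows that $F'(\theta)\ge-\lambda^2$ for $\frac12\le\theta<1$. With $\theta=1-1/\tau$, we obtain
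$$F(1)\ge F(\theta)-\lambda^2/\tau. \tag{10}$$

Next, $F(\theta)=\mathbb E\prod_j(1-p_j)$, where
$$p_j=Q\!\left(\frac{\tau_j-\sqrt\theta\,\xi_j}{\sqrt{1-\theta}}\right),\qquad \mathbb Ep_j=Q(\tau_j).$$
The moment $\mathbb Ep_j^2$ is the probability that two standard normal variables with correlation $\theta$ both exceed $\tau_j$. In that event their sum exceeds $2\tau_j$. Since $Q(t)e^{t^2/2}$ is decreasing,
$$\mathbb Ep_j^2\le Q\big(\tau_j\sqrt{2/(1+\theta)}\big)\le Q(\tau_j)e^{-\tau/4}\le\frac{2Q(\tau_j)}\tau .$$
We have $\prod_j(1-p_j)\ge\exp(-\sum_jp_j)-\frac12\sum_jp_j^2$. Jensen's inequality now gives $F(\theta)\ge e^{-\lambda}-\lambda/\tau$. Together with (10) and $\lambda\le\ln\tau$, this proves the lemma. ∎

### B. Proof of Theorem 2

We may assume that $n$ is large and that $\lambda\le\ln n$. Put $T=n^{1/4}$ and $m=n-n^{2/3}$. Let $\mathbf g$ be a standard Gaussian vector of dimension $n$ or $n-1$, and put $X=(|\mathbf g|^2-m)^+$. For each fixed $K$,
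$$\Pr\{|\mathbf g|^2<m\}=O(n^{-1/3}),\qquad \mathbb Ee^{KTX/n}=1+O(n^{-1/12}). \tag{11}$$
The first bound is Chebyshev's inequality. The second follows from $X\le n^{2/3}+\big||\mathbf g|^2-\mathbb E|\mathbf g|^2\big|$ and the chi-square moment generating function.

In each case we construct a uniform point $\mathbf y$ from a uniform point $\mathbf y_0$ and $\mathbf g$. We also construct events $H_j$ that, given $\mathbf y_0$, are half-spaces in $\mathbf g$. They will have three properties.

1. If $|\mathbf g|^2\ge m$ and the $j$th ball or cap contains $\mathbf y$, then $H_j$ occurs.
2. $\sum_j\Pr(H_j)\le\lambda(1+O(n^{-1/12}))$.
3. For some constant $\kappa>0$, and outside a set of $\mathbf y_0$ of probability $O(1/n)$, every $H_j$ has conditional probability at most $Q(\kappa\sqrt T)$.

These properties suffice. Apply Lemma 1 conditionally on $\mathbf y_0$, and then apply Jensen's inequality. The probability that no $H_j$ occurs is at least
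$$\exp\Big(-\sum_j\Pr(H_j)\Big)-O(n^{-1/8}\ln^2n)\ \ge\ e^{-\lambda}-O(n^{-1/12}).$$
Property 1 and (11) transfer this bound to the uncovered fraction.

*1) Balls.* Scale space so that the balls have squared radius $n$, and call their centers $\mathbf x_j$. Let $\mathbf y_0$ be uniform on a period cell, and let $\mathbf g\sim N(0,I_n)$ be independent of it. Put $\sigma^2=T/n$ and $\mathbf y=\mathbf y_0+\sigma\mathbf g$. Modulo the period lattice, $\mathbf y$ is uniform and independent of $\mathbf g$. With $d_j=|\mathbf y_0-\mathbf x_j|$, define
$$H_j=\{d_j^2+2\sigma\langle\mathbf g,\mathbf y_0-\mathbf x_j\rangle+\sigma^2m\le n\}=\{|\mathbf y-\mathbf x_j|^2\le n+\sigma^2(|\mathbf g|^2-m)\}.$$
The second form gives Property 1. It also gives
$$\sum_j\Pr(H_j)\le\lambda\,\mathbb E(1+\sigma^2X/n)^{n/2}\le\lambda\,\mathbb Ee^{TX/(2n)},$$
which implies Property 2 by (11).

The conditional probability of $H_j$ is $Q(\tau_j)$, where
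$$\tau_j=\frac{d_j^2-n+\sigma^2m}{2\sigma d_j}$$
is increasing in $d_j$. Except with probability at most $\lambda(1-T/(2n))^{n/2}\le\lambda e^{-T/4}$, every $d_j^2$ is at least $n-T/2$. In that case every $\tau_j$ is at least $\sqrt T/5$. This is Property 3.

*2) Caps.* Choose $b\in(a,1)$ with $\Omega(b)\le e^{-n(R_0+1)}$ for large $n$. Caps with cosine above $b$ cover measure at most $e^{-n}$ in total, so we discard them. The remaining caps have centers $\mathbf x_j$ and cosines $c_j\in[a,b]$.

Let $\mathbf y_0$ be uniform on the unit sphere, and let $\mathbf g$ be standard Gaussian in $\mathbf y_0^\perp$. Put
$$\sigma^2=\frac T{n^2},\qquad \nu=\sqrt{1+\sigma^2|\mathbf g|^2},\qquad \nu_0=\sqrt{1+\sigma^2m},\qquad \mathbf y=\frac{\mathbf y_0+\sigma\mathbf g}\nu .$$
By rotation invariance, $\mathbf y$ is uniform and independent of $|\mathbf g|$. Define
$$H_j=\{\langle\mathbf x_j,\mathbf y_0+\sigma\mathbf g\rangle\ge c_j\nu_0\}=\{\langle\mathbf x_j,\mathbf y\rangle\ge c_j\nu_0/\nu\}.$$
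Property 1 is immediate. Since $\nu_0/\nu\ge1-\sigma^2X/2$ and $h$ is nondecreasing,
$$\Pr(H_j)\le\mathbb E\,\Omega(c_j-\sigma^2X/2)\le\Omega(c_j)\,\mathbb Ee^{h(b)\sigma^2X/2}.$$
As $h(b)=O(n)$, Property 2 follows from (11).

Finally, $\langle\mathbf x_j,\mathbf y_0\rangle<c_j+aT/(4n)$ for all $j$, except with probability at most
$$\lambda e^{-h(a)aT/(4n)}\le\lambda e^{-a^2T/8}.$$
We have $\nu_0-1\sim T/(2n)$. Outside the exceptional set, $c_j\nu_0-\langle\mathbf x_j,\mathbf y_0\rangle\ge aT/(5n)$ for all $j$. The variable $\sigma\langle\mathbf x_j,\mathbf g\rangle$ has conditional standard deviation at most $\sigma$. Hence Property 3 holds with $\kappa=a/5$. ∎

### C. Edgeworth Expansions

We say that $L_n$ has *expansion* $(\mu_n,V,A)$, where $A$ is a polynomial, if uniformly in $t$,
$$\Pr\{L_n\le\mu_n+\sqrt{nV}\,t\}=\Phi(t)-\frac{A(t)\phi(t)}{\sqrt{nV}}+o(n^{-1/2}).$$
The following facts are direct consequences of this definition.

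- **(E1)** For fixed $t$, the quantile at level $\Phi(t)+o(n^{-1/2})$ is $\mu_n+\sqrt{nV}\,t+A(t)+o(1)$.
- **(E2)** Adding an independent $\pm\ln\mathcal E$ replaces $A$ by $A\mp\gamma$, by Taylor's formula.
- **(E3)** Every unit interval has probability $O(n^{-1/2})$. Hence, if $0\le b_n(x)\le\min\{\eta_n,e^{-|x|}\}$ and $\eta_n\to0$, then $\sup_y\mathbb Eb_n(L_n-y)=o(n^{-1/2})$.
- **(E4)** Changing $L_n$ by $o(1)$, outside an event of probability $o(n^{-1/2})$, preserves the expansion.

We use the expansion for smooth functions of sample means [22, Sec. 2.3–2.4]. Let $\bar{\mathbf w}$ be the mean of $n$ independent copies of a centered vector $\mathbf w$ that has all moments and satisfies Cramér's condition. Let $H$ be smooth near $\mathbf 0$, with linear Taylor term $\ell$ and quadratic term $K$. Suppose that $V=\mathbb E\ell(\mathbf w)^2>0$. Then $nH(\bar{\mathbf w})$ has expansion $(nH(\mathbf 0),V,A)$, where
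$$A(t)=\mathbb EK(\mathbf w)+\left(\frac{\mathbb E\ell(\mathbf w)^3}{6V}+\frac{K(\mathbb E[\mathbf w\,\ell(\mathbf w)])}V\right)(t^2-1). \tag{12}$$

Taking $w=z_1^2-1$ and $H(w)=\frac12\ln(1+w)$, we find that
$$\frac n2\ln\frac{|\mathbf z|^2}n\quad\text{has expansion}\quad\Big(0,\ \frac12,\ -\frac{t^2}6-\frac13\Big). \tag{13}$$

### D. Proof of Corollary 3 and Theorem 4

*1) Masking.* Put $\mu=\mathbb E(B(d^2)/v)^{2/n}$, so that $\mathbb Ed^2=\mu\,(v/B(1))^{2/n}$. Since $\Pr\{B(d^2)>\lambda v\}=u_{\mathcal P}(\lambda)$,
$$\frac n2(\mu-1)=\int_1^\infty u_{\mathcal P}(\lambda)\lambda^{2/n-1}d\lambda-\int_0^1(1-u_{\mathcal P}(\lambda))\lambda^{2/n-1}d\lambda .$$
With $e^{-\lambda}$ in place of $u_{\mathcal P}$, the right side tends to $-\gamma$.

Theorem 2(a) gives $u_{\mathcal P}\ge\max\{e^{-\lambda}-\delta_n,1-\lambda,0\}$. Dominated convergence then shows that, uniformly in $\mathcal P$,
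$$\tfrac n2(\mu-1)\ge-\gamma-o(1). \tag{14}$$
By (2) and dominated convergence, the mean of the left side over Haar-random lattices tends to $-\gamma$.

Stirling's formula gives
$$\frac1{nB(1)^{2/n}}=\frac{(\pi n)^{1/n}}{2\pi e}\big(1+O(n^{-2})\big),$$
and Corollary 3 follows. The bound (14) also gives the first inequality in (4).

*2) Error correction.* Let $g(w)=\frac12(2\pi)^{-n/2}e^{-w/2}$. The noise density can be written as
$$(2\pi)^{-n/2}e^{-|\mathbf z|^2/2}=\int\mathbf 1\{|\mathbf z|^2\le w\}\,g(w)\,dw. \tag{15}$$
Put $\lambda(w)=B(w)/v_1$. The Voronoi cell of $\mathcal L_1$ meets the centered ball of squared radius $w$ in volume $v_1(1-u_{\mathcal L_1}(\lambda(w)))$. The failure probability is therefore
$$v_1\int\big[\lambda(w)-1+u_{\mathcal L_1}(\lambda(w))\big]g(w)\,dw. \tag{16}$$

If $u_{\mathcal L_1}$ is replaced by $e^{-\lambda}$, integration by parts turns (16) into
$$\epsilon_0:=\mathbb E\big[1-e^{-\lambda(|\mathbf z|^2)}\big]=\Pr\{\ln B(|\mathbf z|^2)-\ln\mathcal E>\ln v_1\}.$$
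The function $B(w)g(w)$ is the density of a chi-square variable $W$ with $n+2$ degrees of freedom. So (16) exceeds $\epsilon_0$ by
$$\mathbb E\,\frac{u_{\mathcal L_1}(\lambda(W))-e^{-\lambda(W)}}{\lambda(W)} .$$

For every lattice, $e^{-\lambda}-u_{\mathcal L_1}(\lambda)\le\min\{\delta_n,\lambda^2,1\}$. After division by $\lambda$, this is at most $\min\{\sqrt{\delta_n},e^{-|\ln\lambda|}\}$. By (13) in dimension $n+2$, the variable $\ln\lambda(W)$ gives probability $O(n^{-1/2})$ to each unit interval. As in (E3), every lattice has failure probability at least $\epsilon_0-o(n^{-1/2})$, uniformly in $v_1$. Now (13), (E1) and (E2) give the second inequality in (4).

By (2), we also have $\bar u_n(\lambda)-e^{-\lambda}\le\min\{o(1),\lambda^2,1\}$. The same argument shows that the Haar mean of the failure probability is at most $\epsilon_0+o(n^{-1/2})$.

*3) Both parts together.* Fix $\eta>0$ and set
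$$\ln v_0=\ln B(nP)+\gamma-\eta,\qquad M=\lfloor(nP/q)^{n/2}e^{-2\eta}\rfloor,\qquad v_1=v_0/M.$$
Then $\ln v_1\ge\ln B(q)+\gamma+\eta$. Choose $\mathcal L_1$ Haar-random, and choose $\mathcal L_0$ uniformly among its sublattices of index $M$. The law of $\mathcal L_0$ is invariant under $SL_n(\mathbb R)$, so $\mathcal L_0$ is also Haar-random.

Consider $\frac n2(\mu-1)+\gamma$ for $\mathcal L_0$, and $\sqrt n$ times the excess of the failure probability over $\epsilon_0$ for $\mathcal L_1$. Each is bounded below by $-o(1)$ and has mean $o(1)$. Hence each tends to zero in probability. Both constraints of the theorem then hold with probability tending to one.

Letting $\eta\to0$ slowly shows that the optimum is $\ln M=\frac n2\ln(nP/q)+o(1)$. By (13) and (E1), this is (5). ∎

### E. Proof of Lemma 5

*1) Upper bound.* Independent uniform codewords have mean error probability $\mathbb E[1-(1-\Lambda/M)^{M-1}]$. The upper bound follows from
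$$(1-\Lambda/M)^M\ge e^{-\Lambda}(1-\Lambda^2/M),\qquad \Lambda^2e^{-\Lambda}\le1-e^{-\Lambda}.$$

*2) Equal power.* Let $N(\mathbf y,w)$ be the number of codewords within squared distance $w$ of $\mathbf y$. By (15), the error probability of maximum likelihood decoding is
$$\frac1M\iint(N(\mathbf y,w)-1)^+g(w)\,dw\,d\mathbf y. \tag{17}$$

Fix $|\mathbf y|$ and $w$, and average over the direction of $\mathbf y$. A codeword $\mathbf x$ is counted on a cap with cosine
$$\frac{|\mathbf y|^2+|\mathbf x|^2-w}{2|\mathbf y||\mathbf x|}. \tag{18}$$
Let $\lambda=\lambda(|\mathbf y|,w)$ be the sum of the measures of these caps. The average of $(N-1)^+$ equals $\lambda-1$ plus the uncovered measure. Whenever Theorem 2(b) applies, this average is at least
$$\psi(\lambda):=(\lambda-1+e^{-\lambda}-\delta_n)^+=\int_0^\lambda k(t)\,dt,\qquad k(t)=(1-e^{-t})\mathbf 1\{t>\lambda_n\}.$$
Here $\lambda_n\to0$ solves $\lambda_n-1+e^{-\lambda_n}=\delta_n$.

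Under equal power, all the cosines (18) have a common value $c_0$, and $\lambda=\lambda_0:=M\Omega(c_0)$. Choose $a>0$ so small that $M\Omega(a)\ge n$ for large $n$. If $c_0\ge a$, Theorem 2(b) applies. If $c_0<a$, then $e^{-\lambda_0}\le\delta_n$ and the bound $\psi(\lambda_0)$ is trivial.

Let $\bar{\mathbf x}$ be uniform on the sphere $|\bar{\mathbf x}|^2=nP$, and put $U=\Omega(\cos\angle(\bar{\mathbf x},\mathbf y))$. For fixed $\mathbf y$, the variable $U$ is uniform on $[0,1]$. Almost surely, $|\mathbf y-\bar{\mathbf x}|^2\le w$ exactly when $MU\le\lambda_0$. Hence
$$\frac{\psi(\lambda_0)}M=\mathbb E\big[k(MU)\,\mathbf 1\{|\mathbf y-\bar{\mathbf x}|^2\le w\}\big].$$
Integrating with the help of (15) gives
$$\frac1M\iint\psi(\lambda_0)\,g(w)\,dw\,d\mathbf y=\mathbb Ek(\Lambda), \tag{19}$$
which is the lower bound in (6).

*3) Maximal power.* We compare with the equal power case by convexity; see [23] for a related comparison of meta-converse bounds. Fix a small $\eta>0$.

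First consider the codewords with $|\mathbf x|^2<n(P-\eta)$. For any fixed $\eta'>0$, except with exponentially small probability,
$$|\mathbf z|^2\ge n(1-\eta'),\qquad|\mathbf y|^2\le n(1+P-\eta/2).$$
The decoding regions are disjoint. Bounding density times volume, the remaining contribution of these codewords to the success probability is at most
$$M^{-1}e^{n\eta'/2}(1+P-\eta/2)^{n/2}.$$
For small $\eta'$ this is exponentially small, since $\ln M=nC+o(n)$. We may therefore replace these codewords by arbitrary points on the sphere, at an exponentially small cost. From now on, $n(P-\eta)\le|\mathbf x_j|^2\le nP$ for all $j$.

Let $\mathcal R$ be the set of $(\mathbf y,w)$ with
$$\big||\mathbf y|^2-n(1+P)\big|\le2\eta n,\qquad|w-n|\le\eta n.$$
On $\mathcal R$, all the cosines (18) are within $O(\eta)$ of $\sqrt{P/(1+P)}$, so Theorem 2(b) applies. Keep $c_0$ and $\lambda_0$ as defined for the sphere. Since $\psi$ is convex,
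$$\psi(\lambda)\ge\psi(\lambda_0)+k(\lambda_0)(\lambda-\lambda_0).$$

The measure $\mathbf 1\{|\mathbf y-\mathbf x|^2\le w\}g(w)\,dw\,d\mathbf y$ is the law of $(\mathbf x+\mathbf z,\ |\mathbf z|^2+2\mathcal E)$. Let $I(|\mathbf x|)$ be the mean of $k(\lambda_0)\mathbf 1_{\mathcal R}$ under this law. Then (17) is at least
$$\frac1M\iint_{\mathcal R}\psi(\lambda_0)\,g(w)\,dw\,d\mathbf y+\frac1M\sum_j\Big[I(|\mathbf x_j|)-I(\sqrt{nP})\Big]. \tag{20}$$
Since $\psi(\lambda_0)\le\lambda_0$, the first term differs from (19) by an exponentially small amount.

For the second term, use the same $\mathbf z$ and $\mathcal E$ with the two inputs $|\mathbf x_j|\mathbf e_1$ and $\sqrt{nP}\,\mathbf e_1$. Except with exponentially small probability, both resulting pairs lie in $\mathcal R$ and $|\mathbf x_j|+z_1>0$. In that case the first input gives the smaller $|\mathbf y|$.

On $\mathcal R$ we have $|\mathbf y|^2+w>nP$, so $c_0$ increases with $|\mathbf y|$. The first input therefore gives a value of $k(\lambda_0)$ that is at least as large. Every bracket in (20) is nonnegative up to a uniform exponentially small term. ∎

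### F. Proof of Theorem 6

Put $L=-\ln\Omega(\cos\Theta)$, so that $\Lambda=Me^{-L}$.

*1) Part (a).* Take $\mathbf x=\sqrt P(1,\ldots,1)$. Then $-n\ln\sin\Theta=nH(\bar{\mathbf w})$, where $\mathbf w_i=(z_i,z_i^2-1)$ and
$$H(w_1,w_2)=\frac12\ln\frac{1+P+2\sqrt P\,w_1+w_2}{1+w_2-w_1^2}.$$
The vector $\mathbf w_i$ satisfies Cramér's condition, $H(\mathbf 0)=C$, and
$$\ell=\frac{2\sqrt P\,w_1-Pw_2}{2(1+P)},\qquad K=\frac{w_1^2}2+\frac{w_2^2}4-\frac{(2\sqrt P\,w_1+w_2)^2}{4(1+P)^2}.$$
Direct calculation gives $\mathbb E\ell^2=V$ and
$$\mathbb E\ell^3=-\frac{P^2(3+P)}{(1+P)^3},\qquad \mathbb E[\mathbf w\ell]=\frac{(\sqrt P,\,-P)}{1+P},\qquad \mathbb EK=1-\frac{2P+1}{2(1+P)^2}.$$

Except with probability $o(n^{-1/2})$, we have $\cos\Theta=\sqrt{P/(1+P)}+o(1)$. By (3), (12) and (E4), the variable $L$ has expansion
$$\left(nC+\frac12\ln\frac{2\pi nP}{(1+P)^2},\ \ V,\ \ St^2+\frac{P(5P+9)}{6(1+P)(2+P)}\right).$$

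Let $\ln M=nC+O(\sqrt n)$. The two sides of (6) differ by at most $\mathbb E[\Lambda\mathbf 1\{\Lambda\le\lambda_n\}]+1/M$, which is $o(n^{-1/2})$ by (E3). Also $\epsilon_{\max}\le\epsilon_{\rm eq}$. Both minimum error probabilities therefore equal
$$\mathbb E[1-e^{-\Lambda}]+o(n^{-1/2})=\Pr\{L+\ln\mathcal E<\ln M\}+o(n^{-1/2}).$$
Now (E2), (E1) with $t=-\zeta$, and monotonicity in $M$ give (7).

*2) Part (b).* Let $r=\sqrt{nP}$, and let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^n$. Relative to the uniform measure, the direction of $\mathbf x+\mathbf z$ has density $e^{-r^2/2}\mathbb Ee^{rc\chi}$ at cosine $c$. Under the uniform measure, $L$ would be standard exponential. Hence, at $t=-\ln\Omega(c)$, the density $f$ of $L$ satisfies
$$f(t)=e^{-t-r^2/2}\,\mathbb Ee^{rc\chi},\qquad(\ln f)'(t)=\frac{r\,\bar\chi(c)}{h(c)}-1. \tag{21}$$
Here $\bar\chi(c)$ is the mean of the density proportional to $x^{n-1}e^{-x^2/2+rcx}$ on $x>0$.

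Write this density as $e^{-J}$, with mode $x^*$. Since $J''\ge1$,
$$\mathbb E(x-x^*)^2\le\mathbb E[(x-x^*)J'(x)]=1 .$$
It follows that, uniformly for $c\in[-1,1]$,
$$r\,\bar\chi(c)=\frac n2\Big(Pc+\sqrt{P^2c^2+4P}\Big)+O(\sqrt n). \tag{22}$$
By (3), (21) and (22), we have $(\ln f)'(nR')\to\rho(R')$, locally uniformly for $R'>0$.

The leading term of (22) lies between two positive multiples of $n$, and $h$ is nondecreasing. Hence there are constants $0<c_1<c_2<1$ such that, for large $n$, the derivative in (21) exceeds $1$ for $c\le c_1$ and is negative for $c\ge c_2$.

Write $\rho=\rho(R)$ and choose $0<\rho_-<\rho<\rho_+<1$. The preceding estimates show that
$$\frac{f(\ln M+s)}{f(\ln M)}\to e^{\rho s}.$$
For large $n$, this ratio is at most $e^{\rho_-s}$ for $s<0$ and at most $e^{\rho_+s}$ for $s>0$.

By dominated convergence, both sides of (6), divided by $f(\ln M)$, tend to
$$\int_{-\infty}^\infty\big(1-e^{-e^{-s}}\big)e^{\rho s}\,ds=\frac{\Gamma(1-\rho)}\rho .$$
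In the same way, $\epsilon_{\rm cone}(n,M)/f(\ln M)\to1/\rho$. This proves (8). ∎

### G. Proof of Theorem 7

By monotonicity in $M$, it suffices to consider $\ln M=\frac n2\ln\frac1D+O(\sqrt n)$. Fix $0<\eta<\min\{D,1-D\}$. The event $\big||\mathbf s|^2-n\big|>\eta n$ has exponentially small probability, and we ignore it.

Given $|\mathbf s|^2=w$, a codeword of norm $t>0$ covers the directions in a cap with cosine
$$c(w,t)=c^*(w)+\frac{(t-\sqrt{w-nD})^2}{2t\sqrt w},\qquad c^*(w)=\sqrt{1-\frac{nD}w}. \tag{23}$$
A codeword of norm zero covers nothing. In this appendix, put $L=-\ln\Omega(c^*(w))$ and $\Lambda=Me^{-L}$. By (3), (13) and (E4), the variable $L$ has expansion
$$\Big(\frac n2\ln\frac1D+\frac12\ln\big(2\pi nD(1-D)\big),\ \ \frac12,\ \ -\frac{t^2}6-\frac13\Big).$$
We show that the minimum failure probability is
$$\mathbb Ee^{-\Lambda}+o(n^{-1/2})=\Pr\{L+\ln\mathcal E>\ln M\}+o(n^{-1/2}). \tag{24}$$
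Then (9) follows from (E2) and (E1) with $t=\zeta$.

*1) Lower bound.* By (23), the caps have cosines bounded away from zero, and their measures sum to at most $\Lambda$. By Theorem 2(b) and the union bound, the conditional failure probability is at least
$$\max\{e^{-\Lambda}-\delta_n,\ 1-\Lambda,\ 0\}\ge e^{-\Lambda}-\min\{\delta_n,e^{-|\ln\Lambda|}\}.$$
Fact (E3) gives the lower bound in (24).

*2) Upper bound.* Let $w_0=n+O(\sqrt n)$ be the value of $w$ at which $\Lambda=1$. Draw the codewords independently and uniformly on the sphere of radius $t_0=\sqrt{w_0-nD}$. The conditional failure probability is at most $\exp(-M\Omega(c(w,t_0)))$. By (3), $dL/dw\ge\kappa$ on the range considered, for some constant $\kappa>0$. There are three cases.

- If $|w-w_0|\le\ln^2n$, then (23) gives $c(w,t_0)-c^*(w)=O(n^{-2}\ln^4n)$. Since $h=O(n)$ there, the failure probability is at most $e^{-\Lambda}+O(n^{-1}\ln^4n)$.
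- If $w>w_0+\ln^2n$, then $\Lambda\le e^{-\kappa\ln^2n}$. The failure probability is at most $1\le e^{-\Lambda}+o(1/n)$.
- If $w<w_0-\ln^2n$, we use that $c(w,t_0)$ increases with $w$ for $w>t_0^2-nD$. This condition holds because $\eta<D$. The failure probability is therefore at most our bound at $w_0-\ln^2n$, which is $o(1/n)$.

Averaging over $w$ gives the upper bound in (24). ∎
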